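# Finite-Size Corrections to Dynamical Mean Field Theory at Every Order Through Weighted Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Gamarnik, Pernice and Zdeborová derive the Dynamical Mean Field Theory (DMFT) of General First Order Methods from a derivative bound: a derivative of an iterate gains a factor $N^{-1/2}$ when an associated graph is disconnected. We ask whether every further component gains a further factor, and whether the cavity expansion can be continued to all orders. Both answers are yes. We give each coordinate a continuous weight and run the algorithm on non-backtracking walks. The iterates then become smooth functions of the weights, with bounds that do not depend on the dimension. It follows that the $k$-th joint cumulant of smooth observables equals $N^{1-k}$ times a complete asymptotic series in $N^{-1/2}$, whose $r$-th coefficient depends on only the first $r+2$ moments of the matrix entries. We assume neither Gaussian entries nor non-degeneracy of the DMFT covariances.

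**Keywords:** Dynamical Mean Field Theory, Cavity Method, Finite-Size Corrections.

## 1 Introduction

DMFT [SZ82] describes an iterative algorithm on a large random matrix by a low-dimensional effective process. For General First Order Methods (GFOM) [CMW20], the paper [DGPZ26] proves this description by a rigorous cavity argument. Its key estimate attaches a graph to each mixed derivative of an iterate. The derivative is always $O(1)$, and it is $O(N^{-1/2})$ if part of the graph is disconnected from the observed coordinate. This suffices to discard everything after the first order of the cavity expansion. It does not distinguish one cavity from many, and it leaves open what the discarded terms add up to.

Earlier rigorous work identifies the limit, proves its universality [BLM15, CL21, GY22, DK26], or bounds the distance to it [Han25, CCPV25, Ree25]. For polynomial nonlinearities, lower-order terms can be read from finite diagram expansions [BLM15, JP24]. Corrections for general nonlinearities have been derived non-rigorously for the training of wide networks [DG20, BP23]. Rigorous higher-order results exist in neighboring settings: networks at initialization, where no matrix is reused through its transpose [Hn24], smooth spectral functions of GUE matrices [Par23], and mean-field particle systems without random couplings [Due21, CST22]. For a GFOM with non-polynomial nonlinearities, we know of no expansion to all orders and no optimal bound on higher cumulants, even for a Gaussian matrix.

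This paper proves both, for any entry law with finite moments. The new ingredient is an interpolation under which the systems of all sizes become points of one ball in $\ell^2$, on which every iterate is uniformly smooth. This gives the sharp form of the derivative bound of [DGPZ26]. It also brings GFOMs within reach of Götze's expansion of symmetric functions [Göt85, GNU17].

### 1.1 Gradient Descent Example

Let $X\in\mathbb R^{N\times d}$ have i.i.d. entries $\xi_{ij}/\sqrt N$, where $\xi_{ij}$ has mean zero, variance one and moments $m_3,m_4,\dots$. Put $\alpha=d/N$. Consider least squares with responses $X\theta$, where $\theta=(1,\dots,1)$. One unit gradient step from zero gives $v^1=X^TX\theta$, and counting indices yields
$$
\mathbb E\,\frac1N\sum_i(X\theta)_i^3=\frac{\alpha m_3}{\sqrt N},\qquad
\mathbb E\,\frac1N\sum_j(v_j^1)^2=\alpha(1+\alpha)+\frac{\alpha(m_4-2)}N .
$$
Each half power of $N$ brings in one more moment. After several steps with a logistic loss, no such finite count is available. Polynomial approximation does not directly help, since any fixed approximation error exceeds all the corrections. We show that the pattern nevertheless persists.

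### 1.2 General First Order Methods

Let $V=[N]\sqcup[d]$ be the set of *sites*, consisting of rows and columns. Write $a\sim b$ when $a$ and $b$ lie on opposite sides, and call $e=\{a,b\}$ an *edge*. Put $\varepsilon=N^{-1/2}$ and $X_{ab}=X_{ba}=X_e=\varepsilon\xi_e$. Each site has a *label* $\omega_a\in\mathbb R^q$ containing its signal, initialization and noise. One coordinate of the label is the indicator that $a$ is a row.

**Definition 1.1.** An *iterate* is a vector $y=(y_a)_{a\in V}$ built by a finite list of the following steps. The list does not depend on $N$, and $y',y^1,\dots,y^n$ denote earlier iterates.

- (R0) $y_a$ is a given coordinate of $\omega_a$.
- (R1) $y_a=F(y^1_a,\dots,y^n_a)$.
- (R2) $y_a=\sum_{b\sim a}X_{ab}\,y'_b$.
- (R3) $y_a=\langle y'\rangle:=\frac1N\sum_{b\in V}y'_b$.

Step (R2) applies $X$ on one side and $X^T$ on the other. Thus (R0)–(R2) generate the GFOM orbit of [DGPZ26, Definition 1.1], and integrals against its empirical measures have the form $\langle y\rangle$. Step (R3) also allows empirical Onsager coefficients and data-dependent step sizes, as in the tensor programs of [GY22].

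### 1.3 Main Result

We let $N\to\infty$ with $d/N=\alpha$ fixed. The laws below do not depend on $N$.

- **(A1)** The $\xi_e$ are i.i.d. with mean zero, variance one and finite moments $m_3,m_4,\dots$.
- **(A2)** The labels are independent of each other and of $\xi$. They have one law on rows and one on columns, each with all moments finite.
- **(A3)** Each $F$ in (R1) is smooth, and each of its derivatives, including $F$ itself, has polynomial growth.

We write $\kappa$ for the joint cumulant. The cumulant of one variable is its mean.

**Theorem 1.2.** Assume (A1)–(A3). Fix $k\ge1$ and iterates $y^1,\dots,y^k$. Let $K_N$ be either
$$
\kappa\big(\langle y^1\rangle,\dots,\langle y^k\rangle\big)\qquad\text{or}\qquad\kappa\big(y^1_{a_1},\dots,y^k_{a_k}\big),
$$
where $a_1,\dots,a_k$ are fixed distinct sites. There are numbers $c_0,c_1,\dots$ such that the following hold.

1. For every $R\ge0$,
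$$
K_N=N^{1-k}\Big(\sum_{r<R}c_r\,N^{-r/2}+O(N^{-R/2})\Big).
$$
2. The coefficient $c_r$ depends on the law of $\xi$ only through its first $r+2$ moments.
3. If that law is symmetric, then $c_r=0$ for every odd $r$.

For comparison, [DGPZ26, Theorem 2.2] identifies $c_0$ with the DMFT value when $k=1$, and proves $K_N=o(1)$ when $k=2$.

**Remark 1.3 (Sharpness).** Let $y_i=(X\theta)_i$.

- The order $N^{1-k}$ is attained. If $\xi$ and $\theta$ are standard Gaussian, conditioning on $\theta$ gives $\kappa(y_1^2,\dots,y_k^2)=\alpha2^{k-1}(k-1)!\,N^{1-k}$.
- The number $r+2$ cannot be lowered. If $\theta=(1,\dots,1)$ and $r\geq1$, then $m_{r+2}$ enters $\mathbb Ey_1^{r+2}$ with coefficient $\alpha N^{-r/2}$.
- Lipschitz regularity is not enough. For the same $\theta$, random signs $\xi$ and $\alpha=1$, Stirling's formula gives $\mathbb E|y_1|=\sqrt{2/\pi}\,\big(1-(-1)^N/(4N)+O(N^{-2})\big)$, which has no expansion.

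**Remark 1.4.** The number of steps is fixed, and we do not claim that the series converges. The coefficients are determined by formula (7) below. We do not reduce them to closed equations of DMFT type.

### 1.4 Notation

We use $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbf e_b$ for a coordinate vector. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$. A random variable is $O(h)$ if each of its $L^p$ norms, $p<\infty$, is $O(h)$. Inside a cumulant, $Z^{[k]}$ denotes $k$ copies of $Z$, and $\kappa_k(Z)=\kappa(Z^{[k]})$.

## 2 Proof Approach: Weighted Cavities

### 2.1 The Weighted Dynamics

We want to give each site $b$ a weight $\tau_b$, so that $\tau_b=\varepsilon$ means that $b$ is present and $\tau_b=0$ means that it has been removed. Changing $N$ then amounts to moving $\tau$ on the sphere $|\tau|^2=1+\alpha$.

**Warmup: weighting the outputs.** The obvious choice replaces (R2) by $y_a=\sum_b\tau_b\xi_{ab}y'_b$. Applying this twice to the all-ones vector gives a variable with mean $\tau_a\sum_{b\sim a}\tau_b$, which is the Onsager reaction. Its derivative in $\tau_a$ has order $\sqrt N$, so this interpolation is not uniformly smooth.

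The remedy is to charge both legs of the excursion $a\to b\to a$ to $b$, so that the reaction becomes $\sum_{b\sim a}\tau_b^2$. This requires remembering the direction from which a site was reached. We therefore work on the universal cover, which a local algorithm cannot distinguish from the original graph [Ang80].

Extend $\xi$ and $\omega$ to the infinite site set $\mathbb N\sqcup\mathbb N\supset V$. A *walk* is a sequence $\gamma=(a_0,\dots,a_\ell)$ with $a_t\sim a_{t+1}$ and $a_{t+1}\ne a_{t-1}$. Write $\gamma b$ for its extension by $b$, and $\gamma^-$ for the walk with its last site removed. Let $\tau$ be a finitely supported real vector on the sites. To express derivatives in the disorder and the labels, we also introduce finitely supported perturbations $z=((z_e),(z_a))$.

**Definition 2.1.** Let $\gamma$ end at $a$, with preceding site $a^-$. For an iterate $y$, define $y_\gamma(\tau,z)$ by replacing (R0)–(R3) with the following steps.

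- (T0) $y_\gamma$ is the given coordinate of $\omega_a+z_a$.
- (T1) $y_\gamma=F(y^1_\gamma,\dots,y^n_\gamma)$.
- (T2) $y_\gamma=\sum_{b\sim a,\ b\ne a^-}(\tau_b\xi_{ab}+z_{ab})\,y'_{\gamma b}+(\tau_a\xi_{a^-a}+z_{a^-a})\,y'_{\gamma^-}$.
- (T3) $y_\gamma=\sum_b\tau_b^2\,y'_{(b)}$.

For $\gamma=(a)$, the sum in (T2) is over all $b\sim a$ and the last term is absent. When $z$ is omitted, it is zero.

If $\gamma$ and $z$ are supported in $V$, induction on the steps gives
$$
y_\gamma(\varepsilon\mathbf 1_V,z)=y_a\ \text{ computed from the entries }X_e+z_e\text{ and the labels }\omega_b+z_b. \tag{1}
$$

### 2.2 Derivation of the Expansion

Theorem 1.2 follows from two propositions. The first produces a series, and the second shows where it starts.

**Proposition 2.2.** Assume (A1)–(A3). For fixed sites $a_1,\dots,a_k$, not necessarily distinct, $\mathbb E\prod_ly^l_{a_l}$ has an asymptotic expansion to all orders in nonnegative powers of $N^{-1/2}$. If $\xi$ is symmetric, only even powers occur.

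**Proposition 2.3.** Assume (A1)–(A3), and let $Z=\sum_ay_a$. Then $|\kappa_k(Z)|\lesssim N$ for every $k$. If the law of $\xi$ is replaced by another law satisfying (A1) with the same first $m\ge2$ moments, then $\kappa_k(Z)$ changes by $O(N^{1-(m-1)/2})$.

For Proposition 2.2, consider $f(\tau)=\mathbb E\prod_ly^l_{(a_l)}(\tau)$. This function is symmetric in the weights of the unobserved sites on each side. Its derivative in such a weight vanishes when that weight is zero. Adding a site of weight $\varepsilon$ therefore acts on $f$ as an operator $1+\varepsilon^2L_2+\varepsilon^3L_3+\cdots$. The $N$-th power of this operator can be expanded as in the classical Edgeworth series.

For Proposition 2.3, we write cumulants as expectations of connected diagrams whose vertices carry iterates. Each distinct edge costs $N^{-1}$ and each vertex contributes $N$, so a connected diagram has mean $O(N)$.

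### 2.3 Key Technical Theorem: Dimension-Free Derivative Bounds

The cumulant argument uses several correlated matrices at once, so we relax (A1).

- **(A1′)** The $\xi_e$ are independent centered random vectors of a fixed dimension, with $\sup_e\|\xi_e\|_p<\infty$ for all $p$. Each use of (R2) or (T2) selects one coordinate of $\xi_e$ and $z_e$.

Let $P$ be a multiset of coordinates of $z$, and let $\partial_P$ be the corresponding derivative at $z=0$. This includes the field derivatives of [DGPZ26], since one can add an identically zero label coordinate to any field. As in that paper, $G(P)$ is the graph formed by the sites and edges appearing in $P$, and $V(P)$ is its vertex set. Let
$$
\chi(P,a)=\text{the number of components of }G(P)\text{ that do not contain }a .
$$
In the terminology of [DGPZ26], $a$ is *all reaching* exactly when $\chi(P,a)=0$. Finally, $D^r$ denotes the $r$-th differential in $\tau$.

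**Theorem 2.4.** Assume (A1′), (A2) and (A3), and let $y$ be an iterate.

1. For all $p\geq1$, $r\ge0$, $P$ and $\gamma$, and all finitely supported $\tau,\eta^1,\dots,\eta^r$ with $|\tau|^2\le\rho$,
$$
\big\|\partial_PD^ry_\gamma(\tau)[\eta^1,\dots,\eta^r]\big\|_p\le C\,|\eta^1|\cdots|\eta^r| .
$$
The constant depends only on $p,r,|P|,\rho$, the length of $\gamma$, the steps defining $y$, and the moment bounds.
2. In the original system, uniformly over $a\in V$ and over $P$ of a given size,
$$
\|\partial_Py_a\|_p\lesssim N^{-\chi(P,a)/2}.
$$

The bound of [DGPZ26, Theorem 2.7] has $\min(\chi,1)$ in place of $\chi$.

**Remark 2.5.** The exponent in part 2 is optimal for every $(P,a)$. Take independent standard Gaussian entries and label coordinates, apart from the row indicator. Count the edges of $G(P)$ with their multiplicities, and add $\chi$ edges that make $G(P)\cup\{a\}$ connected. The resulting multigraph is the image of a rooted tree with the same number of edges.

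Attach to this tree one label factor for each label coordinate in $P$. Summing over all maps from the tree to $V$ that send the root to $a$ defines a polynomial iterate with nonnegative coefficients. Its derivative $\partial_Py_a$ contains the product of the added edges. All monomials have nonnegative mean, so $\mathbb E(\partial_Py_a)^2\ge N^{-\chi}$. If all the sites lie on one side, connect them through an extra site on the other side. This uses $\chi+1$ edges, and the choice of the extra site restores a factor of order $N$.

## A Remaining Proofs

On any finite set of parameters $(\tau,z)$, each $y_\gamma$ is smooth. Its derivatives are locally bounded by polynomials in finitely many entries and labels, so we may differentiate under expectations.

We repeatedly use the following form of Taylor's theorem. If a smooth function $h$ on $[0,1]^B$ vanishes on every face $u_b=0$, then
$$
h(\mathbf 1)=\int_{[0,1]^B}\Big(\prod_{b\in B}\partial_{u_b}\Big)h(u)\,du. \tag{2}
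$$
If $\partial_{u_b}h$ also vanishes on the face $u_b=0$, then $\partial_{u_b}$ may be replaced by $(1-u_b)\partial_{u_b}^2$.

### A.1 Sites of Weight Zero

**Lemma A.1.**

(a) Suppose $\tau$ vanishes on a set $C$ of sites, and $z_e=0$ whenever $e$ has exactly one endpoint in $C$. If $\gamma$ avoids $C$, then $y_\gamma$ involves no $\omega_b$ or $z_b$ with $b\in C$, and no $\xi_e$ or $z_e$ with $e$ meeting $C$.

For the next two parts, suppose $\tau_b=0$, $z_e=0$ for all $e\ni b$, and $\gamma$ avoids $b$.

(b) If $\gamma$ ends at $a\sim b$, then $y_{\gamma b}$ does not involve $\xi_{ab}$.

(c) The derivative $\partial_{\tau_b}y_\gamma$ is a finite sum $\sum_{a\sim b}\xi_{ab}\cdot W_a$, where $W_a$ does not involve $\xi_{ab}$.

*Proof.* Each part is an induction on the steps.

(a) In (T2) and (T3), the terms leading into $C$ have coefficient zero. Every other term involves only walks and edges avoiding $C$. Steps (T0) and (T1) are immediate.

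(b) We prove the claim for all walks $\gamma b\delta$, where $\delta$ avoids $b$ and may be empty. Step (T3) is covered by (a), so only (T2) needs attention.

At $\gamma b$, the parent term has coefficient $\tau_b\xi_{ab}=0$. The other terms use edges $\{b,b'\}$ with $b'\ne a$, because walks do not backtrack. At $\gamma b\delta$ with $\delta$ nonempty, an extension by $b$ has coefficient zero. The only other edge containing $b$ that can occur joins $b$ to the first site of $\delta$, and that site is not $a$. In both cases, all terms with nonzero coefficient stay in the stated family of walks.

(c) The derivative in (T0) is zero. In (T1), (T2) and (T3), derivatives of earlier iterates are taken at walks avoiding $b$, and by (a) they are multiplied by factors involving no edge at $b$. Differentiating $\tau_b^2$ in (T3) gives zero. The only remaining term is $\xi_{ab}y'_{\gamma b}$ in (T2), which has the required form by (b). ∎

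### A.2 Derivative Bounds: Proof of Theorem 2.4

**Part 1.** By multilinearity, assume $|\eta^l|\le1$. We induct on the steps, for all $p,r,P,\gamma$ at once.

Step (T0) is immediate. Step (T1) follows from the chain rule, (A3) and Hölder's inequality. In (T3), the derivative is a bounded number of sums $\sum_bs_bs'_bY_b$, where $s,s'\in\{\tau,\eta^1,\dots,\eta^r\}$ and $Y_b$ is a derivative of $y'_{(b)}$. These are bounded by the triangle and Cauchy–Schwarz inequalities.

Consider (T2), with $\gamma$ ending at $a$. The parent term and the terms with $b\in\gamma\cup V(P)$ are bounded in number, and each is controlled by the inductive hypothesis. Put
$$
w_b=|\tau_b|+\sum_l|\eta^l_b|,\qquad I=\{b\sim a:\ b\notin\gamma\cup V(P),\ w_b>0\}.
$$
Then $|w|\le\sqrt\rho+r$. In computing $\partial_P$ we vary only the coordinates in $P$, so $z_e=0$ on all edges meeting $I$. By the product rule, it remains to bound $r+1$ sums
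$$
\Sigma=\sum_{b\in I}s_b\,\xi_{ab}\,Y_b,\qquad|s_b|\le w_b .
$$
Here $Y_b$ is $\partial_Py'_{\gamma b}$ differentiated in all, or all but one, of the directions $\eta^l$.

For $u\in[0,1]^I$, define $Y_{b'}(u)$ by multiplying the $b$-th coordinates of $\tau,\eta^1,\dots,\eta^r$ by $u_b$, for every $b\in I$. These functions have two properties.

First, if $u_b=0$, then no $Y_{b'}(u)$ involves $\xi_{ab}$. Indeed, $Y_{b'}(u)$ is then a derivative of $y'_{\gamma b'}$ taken within the hyperplane $\tau_b=0$. Lemma A.1(a) applies when $b'\ne b$, and Lemma A.1(b) applies when $b'=b$.

Second, $\partial_{u_b}$ either adds a direction $\tau_b\mathbf e_b$ or replaces the $l$-th direction by $\eta^l_b\mathbf e_b$. The inductive hypothesis therefore gives, for sets $B\subseteq I$ with $|B|\le p$,
$$
\Big\|\Big(\prod_{b\in B}\partial_{u_b}\Big)Y_{b'}(u)\Big\|_{2p}\le C\prod_{b\in B}w_b. \tag{3}
$$

We now use the moment argument of [CL21, DGPZ26], expanding in weights instead of matrix entries. Take $p$ even. For $(b_1,\dots,b_p)\in I^p$, let $B$ be the set of indices that occur exactly once. Set $u_b=1$ outside $B$, and put
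$$
h(u)=\mathbb E\prod_{l=1}^p\xi_{ab_l}Y_{b_l}(u).
$$
By the first property and centering, $h$ vanishes on each face $u_b=0$ with $b\in B$. Hence (2), (3) and Hölder's inequality give $|h(\mathbf 1)|\le C\prod_{b\in B}w_b$. Grouping the tuples by the partition $\pi$ of $[p]$ that records equal indices, we obtain
$$
\mathbb E\Sigma^p\le C\sum_\pi\prod_{A\in\pi}\sum_bw_b^{\max(2,|A|)}\le C\sum_\pi\prod_{A\in\pi}|w|^{\max(2,|A|)} .
$$
This is bounded, which completes the induction.

**Part 2.** Let $C_1,\dots,C_\chi$ be the components of $G(P)$ not containing $a$. Obtain $\tau(u)$ from $\varepsilon\mathbf 1_V$ by multiplying the weights on $C_l$ by $u_l$. If $u_l=0$, Lemma A.1(a) shows that $y_{(a)}$ does not depend on the coordinates of $P$ belonging to $C_l$. Thus $\partial_Py_{(a)}(\tau(u))=0$. By (1) and (2),
$$
\partial_Py_a=\int_{[0,1]^\chi}\partial_PD^\chi y_{(a)}(\tau(u))\big[\varepsilon\mathbf 1_{C_1},\dots,\varepsilon\mathbf 1_{C_\chi}\big]\,du .
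$$
By part 1, this is $O(\varepsilon^\chi)$. ∎

### A.3 Expansion of Moments: Proof of Proposition 2.2

The scheme in this subsection is due to Götze [Göt85, GNU17]. We include a proof because we need two species of variables as well as some distinguished variables.

Let $J=\{a_1,\dots,a_k\}$. Let $\mathcal S$ be the space of functions of finitely supported $\tau$ that are smooth in every finite set of coordinates and satisfy the following conditions.

- (S1) $f$ is invariant under transpositions of two sites outside $J$ on the same side.
- (S2) $\partial_{\tau_b}f(\tau)=0$ whenever $b\notin J$ and $\tau_b=0$.
- (S3) $[f]_{n,\rho}:=\sup\{|\partial^\beta f(\tau)|:\ \beta\text{ has order at most }n,\ |\tau|^2\le\rho\}$ is finite for all $n,\rho$.

The space $\mathcal S$ is complete for these seminorms. The function $f(\tau)=\mathbb E\prod_ly^l_{(a_l)}(\tau)$ belongs to it. Indeed, (S1) follows from exchangeability, (S2) from Lemma A.1(a,c), and (S3) from Theorem 2.4. By (1), we must expand $f(\varepsilon\mathbf 1_V)$.

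**Adding one site.** Fix a side. For $g\in\mathcal S$, put
$$
T_sg(\tau)=g(\tau+s\mathbf e_b),\qquad L_jg=\frac1{j!}\,\partial_s^jT_sg\big|_{s=0},
$$
where $b$ is any site on that side outside $J\cup\operatorname{supp}\tau$. By (S1), the choice of $b$ is irrelevant. These operators preserve $\mathcal S$, and they commute with each other and with those of the other side. Choosing the new sites outside the support of $\beta$ shows that
$$
[T_{s_1}\cdots T_{s_j}g]_{n,\rho}\le[g]_{n,\ \rho+s_1^2+\dots+s_j^2}. \tag{4}
$$

Call a family of operators $A$ an $O(h)$ if $[Ag]_{n,\rho}\le Ch\,[g]_{n+M,\rho+M}$ for all $g,n,\rho$, with $C,M$ uniform over the family. By (4), a product of operators $T_{s_l}$ with $\sum_ls_l^2$ bounded is $O(1)$, however many factors it has. Since (S2) gives $L_1=0$, Taylor's theorem gives, for $|s|\le1$ and every $K\ge2$,
$$
T_s=1+\sum_{2\le j<K}s^jL_j+O(|s|^K). \tag{5}
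$$

**Lemma A.2.** There is a semigroup $(Q_t)_{t\ge0}$ on $\mathcal S$, commuting with the operators above, such that $[Q_tg]_{n,\rho}\le[g]_{n,\rho+t}$. For every $K$ and bounded $t,t+h\ge0$,
$$
Q_{t+h}=Q_t\sum_{j<K}\frac{(hL_2)^j}{j!}+O(|h|^K).
$$

*Proof.* For a partition $\pi$ of an interval into pieces of lengths $h_l$, put $T_\pi=\prod_lT_{\sqrt{h_l}}$. Suppose the total length is $h\le1$. By (4), (5) and telescoping, every partial product is $1+O(h)$. Telescoping again gives
$$
T_\pi-1=\sum_l\big(1+O(h)\big)\big(h_lL_2+O(h_l^{3/2})\big)=hL_2+O(h^{3/2}).
$$
Consequently, refining a partition of $[0,t]$ of mesh $\delta\le1$ changes $T_\pi$ by $O(t\sqrt\delta)$. Taking common refinements shows that $T_\pi g$ converges as the mesh tends to zero. Call the limit $Q_tg$.

The seminorm bound and commutation pass to the limit. Concatenating partitions gives the semigroup property, and the display gives $Q_h=1+hL_2+O(h^{3/2})$. Thus $\frac d{dt}Q_tg=Q_tL_2g$. Iterating this identity and applying Taylor's theorem finishes the proof. ∎

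**Adding many sites.** Define a formal power series $\Lambda(s)$ by
$$
\log\Big(1+\sum_{j\ge2}s^jL_j\Big)=s^2L_2+s^2\Lambda(s),\qquad\Lambda(s)=sL_3+s^2\big(L_4-\tfrac12L_2^2\big)+\cdots .
$$
Fix $R$, and let $U(t,s)$ be $\exp(t\Lambda(s))$ truncated to powers of $s$ below $R+2$. It is a polynomial in $t$, $s$ and finitely many $L_j$. We have the formal identity
$$
\Big(1+\sum_{j\ge2}s^jL_j\Big)e^{t\Lambda(s)}=e^{s^2L_2}\,e^{(t+s^2)\Lambda(s)} .
$$
Together with (5) and Lemma A.2, it gives $T_sU(t,s)-Q_{s^2}U(t+s^2,s)=O(|s|^{R+2})$ for bounded $t$.

Suppose $ns^2$ is bounded. Consecutive terms of the sequence $T_s^{\,n-j}Q_{js^2}U(js^2,s)$, $0\le j\le n$, then differ by $O(|s|^{R+2})$. Since $U(0,s)=1$, summing the differences yields
$$
T_s^{\,n}=Q_{ns^2}\,U(ns^2,s)+O(|s|^R). \tag{6}
$$

**Conclusion.** Let $J$ contain $n_1$ rows and $n_2$ columns. Take $s=\pm\varepsilon$, and put $t_1=1-n_1s^2$ and $t_2=\alpha-n_2s^2$. Apply (6) to the $N-n_1$ remaining rows and the $d-n_2$ remaining columns:
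$$
f(s\mathbf 1_V)=\Big[Q^{\rm row}_{t_1}Q^{\rm col}_{t_2}\,U^{\rm row}(t_1,s)\,U^{\rm col}(t_2,s)\,f\Big](s\mathbf 1_J)+O(\varepsilon^R). \tag{7}
$$
The main term depends on $N$ only through $s$. By Lemma A.2 and (S3), it has a Taylor expansion in $s$. Since $R$ is arbitrary and asymptotic coefficients are unique, this proves the expansion.

At $z=0$, Definition 2.1 is invariant under $(\tau,\xi)\mapsto(-\tau,-\xi)$. If $\xi$ is symmetric, then $f(-\tau)=f(\tau)$. Comparing the two signs of $s$ in (7) shows that the odd coefficients vanish. ∎

### A.4 Size of Cumulants: Proof of Proposition 2.3

#### A.4.1 A Recursion for Cumulants

The next lemma iterates a covariance identity of the kind in [Cha08]. Related cumulant recursions appear in [NP10, Due21].

Let $\zeta=(\zeta_x)$ be a finite independent family, with an independent copy $\zeta'$. Form $\zeta^u$ by independently taking each coordinate from $\zeta'$ with probability $u$, and from $\zeta$ otherwise. For functions $Y,Z$ of $\zeta$ with all moments finite, put
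$$
\nabla^u_xY=Y(\zeta^u;\,x\leftarrow\zeta'_x)-Y(\zeta^u;\,x\leftarrow\zeta_x),\qquad
\Gamma^u_jY=\frac12\sum_x\nabla^u_xY\,(\nabla^0_xZ)^j .
$$
The arrow indicates the value substituted at coordinate $x$.

**Lemma A.3.** For $k\ge1$,
$$
\kappa(Y,Z^{[k]})=\sum_{j=1}^k\binom kj\int_0^1\kappa\big(\Gamma^u_jY,\,Z^{[k-j]}\big)\,du .
$$

*Proof.* For any function $H$ with all moments finite,
$$
\frac d{du}\mathbb E[Y(\zeta^u)H(\zeta)]=\sum_x\mathbb E[\nabla^u_xY\,H(\zeta)]=-\frac12\sum_x\mathbb E[\nabla^u_xY\,\nabla^0_xH].
$$
The second equality follows by exchanging $\zeta_x$ and $\zeta'_x$. Integrate over $u$, and take $H=e^{sZ}$ as a formal power series in $s$. Since $\nabla_x^0H=e^{sZ}(e^{s\nabla_x^0Z}-1)$, we obtain
$$
\mathbb E[Ye^{sZ}]=\mathbb EY\,\mathbb Ee^{sZ}+\sum_{j\ge1}\frac{s^j}{j!}\int_0^1\mathbb E[\Gamma^u_jY\,e^{sZ}]\,du .
$$
Divide by $\mathbb Ee^{sZ}$ and compare coefficients using (B1) in Appendix B. ∎

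#### A.4.2 Functions of the Labels

Consider functions of an independent family $(\zeta_a)_{a\in V}$. Let $\Delta_a$ be the change caused by replacing $\zeta_a$ with an independent copy, and put $\Delta_S=\prod_{a\in S}\Delta_a$. Write $Y\in\mathcal M$ if
$$
\max_{|S|=n}\|\Delta_SY\|_p\lesssim N^{1-n}\qquad\text{for all }n\ge0,\ p\ge1 .
$$

**Lemma A.4.** Every joint cumulant of elements of $\mathcal M$ is $O(N)$.

*Proof.* Let $Y,Z\in\mathcal M$, and regard $\Gamma_j^uY$ as a function of the independent triples $(\zeta_a,\zeta'_a,\zeta^u_a)$. If $a\notin S$, then $\Delta_S\nabla^u_aY$ has the law of $\Delta_{S\cup\{a\}}Y$, so it is $O(N^{-|S|})$. The same holds for $\nabla_a^0Z$.

A difference $\Delta_S$ of a product is a sum over the ways of distributing $S$ among the factors. Some arguments are replaced by their copies, which does not affect norms. If $a\in S$, the extra operator $\Delta_a$ costs at most a factor two. Hölder's inequality therefore gives
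$$
\|\Delta_S\Gamma^u_jY\|_p\lesssim\sum_{a\in V}N^{-|S\setminus\{a\}|}\lesssim N^{1-|S|}.
$$
Thus $\Gamma^u_jY\in\mathcal M$, uniformly in $u$. Starting from $|\mathbb EY|\lesssim N$, Lemma A.3 and induction on $k$ give $|\kappa(Y,Z^{[k]})|\lesssim N$. Polarization finishes the proof. ∎

#### A.4.3 Connected Diagrams

We work under (A1′). A *diagram* is a finite multigraph in which each vertex $v$ carries an iterate $y^v$. Each edge is either *solid*, carrying a coordinate of the disorder, or *dashed*. For a map $\sigma$ from its vertices to $V$, put
$$
Z_\sigma=N^{-\#\text{dashed}}\prod_{\text{solid }vv'}X_{\sigma(v)\sigma(v')}\prod_vy^v_{\sigma(v)},
$$
where $X_{ab}=0$ if $a,b$ lie on the same side. Let $\mathcal D$ be the linear span of the expressions $\sum_\sigma Z_\sigma$ over connected diagrams. A single vertex gives $\sum_ay_a\in\mathcal D$.

A *rooted diagram* has two distinguished vertices, with at least one of them in every component. Its value $W(e)$ at $e=\{i,j\}$ is the sum of $Z_\sigma$ over maps sending the first root to the row $i$ and the second to the column $j$.

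**Lemma A.5.**

(a) A product of rooted values at $e$ is a rooted value at $e$.

(b) For $Z\in\mathcal D$, each derivative of positive order in the coordinates of $X_e$ is a linear combination of rooted values at $e$. The diagrams and coefficients do not depend on $e$ or $N$.

(c) Let $W$ be rooted and let $M$ be a monomial. Then $N^{-1}\sum_eM(X_e)W(e)\in\mathcal D$. If $\deg M\ge1$, then also $\sum_eM(X_e)W(e)\in\mathcal D$.

*Proof.* For (a), identify corresponding roots and multiply their iterates. For (c), join the roots by $\deg M$ solid edges, add a dashed edge in the first case, and multiply the root iterates by the side indicators.

For (b), differentiating (R2) in the selected coordinate of $X_{ij}$ gives
$$
\partial y_a=\mathbf 1\{a=i\}\,y'_j+\mathbf 1\{a=j\}\,y'_i+\sum_bX_{ab}\,\partial y'_b .
$$
For another coordinate, only the last sum appears. Step (R3) contributes a dashed edge instead of a solid one, and step (R1) multiplies by an iterate. By induction, $\partial y_a$ is a sum of paths carrying iterates, which start at $a$ and end at a vertex forced to equal $i$ or $j$. Each is multiplied by an iterate at the other of these two sites.

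Differentiating a solid edge of a diagram removes it and forces its endpoints to be $i$ and $j$. Forcing a vertex to equal $i$ or $j$ merges it with the corresponding root, or gives zero if it is the other root. Hence, starting from a connected or rooted diagram, every component of every resulting diagram contains a root. Iterating proves (b). ∎

**Lemma A.6.** If $Z\in\mathcal D$, then $\mathbb E[Z\mid\omega]\in\mathcal M$. The constants depend on the disorder only through its moment bounds.

*Proof.* Fix a connected diagram with $n_{\rm s}$ solid and $n_{\rm d}$ dashed edges, a set $S$, and a map $\sigma$ with image $J$. We may assume that $\sigma$ sends each solid edge to a row–column pair. Let $A$ be the set of distinct pairs obtained, and let $A_1$ consist of those obtained exactly once. Counting edges and using connectivity, we have
$$
n_{\rm s}+|A_1|\ge2|A|,\qquad|J|\le1+|A|+n_{\rm d}. \tag{8}
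$$

Put $S'=S\setminus J$, and use (1) to write $y^v_{\sigma(v)}=y^v_{(\sigma(v))}(\varepsilon\mathbf 1_V)$. Inside these factors only, replace $\xi_e$ by $u_e\xi_e$ for $e\in A_1$, and replace $\tau_b$ by $u_b\varepsilon$ for $b\in S'$. Call the result $Z_\sigma(u)$, and set $h(u)=\Delta_{S'}\mathbb E[Z_\sigma(u)\mid\omega]$. Then:

- $h=0$ when $u_e=0$, since $\xi_e$ then appears linearly and is centered.
- $h=0$ when $u_b=0$, since $\omega_b$ does not appear, by Lemma A.1(a).
- $\partial_{u_b}h=0$ when $u_b=0$, by Lemma A.1(a,c), since no edge of $A$ contains $b$.

Apply (2) with one derivative in each $u_e$ and two in each $u_b$. We have $\partial_{u_b}=\varepsilon\partial_{\tau_b}$. Both endpoints of $e\in A_1$ have weight $\varepsilon$, so $\partial_{u_e}=\varepsilon\xi_e\cdot\partial_{z_e}$. The rescaled disorder still satisfies (A1′). Theorem 2.4, Hölder's inequality and (8) give
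$$
\|h(\mathbf 1)\|_p\lesssim N^{-n_{\rm d}}\,\varepsilon^{\,n_{\rm s}+|A_1|+2|S'|}\le N^{1-|J|-|S'|}=N^{1-|S|-|J\setminus S|}.
$$
Applying $\Delta_{S\cap J}$ costs a constant factor. For each $n$, there are $O(N^n)$ maps $\sigma$ with $|J\setminus S|=n$. Summing over $\sigma$ proves the lemma. ∎

#### A.4.4 Conclusion of the Proof

We will Taylor expand elements $Y\in\mathcal D$ in one entry $X_e$. By Theorem 2.4 and the triangle inequality, every such derivative of $Y$ is $O(N^C)$, where $C$ bounds the number of vertices in its diagrams. The exponent $C$ does not depend on the order of the derivative. The increments are $O(\varepsilon)$, and the intermediate arrays in the integral remainder satisfy (A1′). Expanding far enough therefore makes the remainder $O(N^{-K})$ for any prescribed $K$, even after summing over $e$.

**Conditional cumulants.** Call a disorder *derived* from $\xi$ if it arises from $\xi$ by finitely many replacements $\zeta\mapsto(\zeta,\zeta',\zeta^u)$. It is i.i.d. over edges and satisfies (A1′), uniformly in its parameters $\mathbf u$. Given the coin flips, each coordinate is one of several independent copies of $\xi_e$. Its moments up to order $m$ are therefore determined by $\mathbf u$ and the first $m$ moments of $\xi$.

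Condition on $\omega$, and apply Lemma A.3 to $Y,Z\in\mathcal D$, with $x$ ranging over edges. Expand both terms of $\nabla^u_eY$ around $\zeta^u$, and expand $\nabla^0_eZ$ around $\zeta$. The terms of order zero cancel. By Lemma A.5(b), each remaining term is a combination of monomials of positive degree in $\varepsilon(\zeta_e,\zeta'_e,\zeta^u_e)$ times rooted values. By Lemma A.5(a,c), $\Gamma^u_jY$ is, up to $O(N^{-K})$, an element of $\mathcal D$ for the disorder $(\zeta,\zeta',\zeta^u)$.

By (B2), an error of arbitrarily small polynomial order remains so inside a cumulant. Induction with Lemma A.3 now gives, for $Z=\sum_ay_a$ and all $j,K$,
$$
\kappa_j(Z\mid\omega)=M_j+O(N^{-K}),\qquad M_j=\sum_W\int\mathbb E\big[W(\zeta^{(\mathbf u)})\mid\omega\big]\,d\mathbf u. \tag{9}
$$
The sum is finite, each integral is over a unit cube, and $\zeta^{(\mathbf u)}$ is a derived disorder. The expressions $W\in\mathcal D$ do not depend on $N$, $\mathbf u$ or the law of $\xi$.

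Lemma A.6 gives $M_j\in\mathcal M$. Take $K$ large. The conditioning formula (B3) and Lemma A.4 give $|\kappa_k(Z)|\lesssim N$.

**Changing the law.** Let $\lambda_0,\lambda_1$ be centered vector laws with all moments finite and the same moments up to order $m$. Let $\mathbb E_t$ denote expectation given $\omega$, with i.i.d. disorder of law $(1-t)\lambda_0+t\lambda_1$. For $W\in\mathcal D$,
$$
\frac d{dt}\mathbb E_tW=\sum_e\mathbb E_t\int W(X;\,e\leftarrow\varepsilon x)\,(\lambda_1-\lambda_0)(dx).
$$
Expand the integrand around the current entry $X_e$. The coefficient of $\partial^\beta_{X_e}W$ is
$$
\frac1{\beta!}\int(\varepsilon x-X_e)^\beta\,(\lambda_1-\lambda_0)(dx).
$$
It vanishes for $\beta=0$. Otherwise it is a linear combination of terms $\varepsilon^nM(X_e)$, with $M$ a monomial and $n\ge m+1$. By Lemma A.5(b,c),
$$
\sum_e\varepsilon^nM(X_e)\,\partial_{X_e}^\beta W\in\varepsilon^{n-2}\,\mathcal D .
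$$
Integrating over $t$ and using Lemma A.6 gives
$$
\mathbb E_1W-\mathbb E_0W=\varepsilon^{m-1}M'+O(N^{-K})\qquad\text{for some }M'\in\mathcal M .
$$

Apply this to the derived disorders in (9). Changing the law of $\xi$ changes each $M_j$ by $\varepsilon^{m-1}$ times an element of $\mathcal M$, up to $O(N^{-K})$. Replace the arguments in (B3) one at a time. By multilinearity, Lemma A.4 and (B2), the total change in $\kappa_k(Z)$ is $O(N\varepsilon^{m-1})$ once $K$ is large enough. ∎

### A.5 Proof of Main Result

For an integer $n$, let $\mathcal E_n$ be the space of quantities, depending on $N$ and the law of $\xi$, that have an expansion $N^{-n}\sum_rc_rN^{-r/2}$ satisfying parts 2 and 3 of Theorem 1.2. Then $\mathcal E_{n+1}\subseteq\mathcal E_n$ and $\mathcal E_n\mathcal E_{n'}\subseteq\mathcal E_{n+n'}$. A fixed polynomial in $N$ of degree $n$ lies in $\mathcal E_{-n}$, and its reciprocal lies in $\mathcal E_n$. We must show that $K_N\in\mathcal E_{k-1}$.

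**Empirical averages.** Expand a moment of $\langle y\rangle$ as a sum over tuples of sites, and group the tuples by their sides and coincidences. The size of each group is a polynomial in $N$, and its terms are equal by exchangeability. By Proposition 2.2, every moment has an expansion in $N^{-1/2}$, with only even powers when $\xi$ is symmetric. The same follows for $\kappa_k(\langle y\rangle)$.

The first assertion of Proposition 2.3 forces all terms before $N^{1-k}$ to vanish. The second, with $m=r+2$, shows that two laws sharing their first $r+2$ moments give the same $c_r$. Thus $\kappa_k(\langle y\rangle)\in\mathcal E_{k-1}$. Iterates form a vector space, so polarization gives the claim for joint cumulants.

**Distinct sites.** We show by induction on $k$ that a cumulant of $k$ iterates, evaluated at sites taking exactly $n$ distinct values, lies in $\mathcal E_{n-1}$.

Suppose first that two arguments $Y,Y'$ share a site. Their product is an iterate at that site. Identity (B4) expresses the cumulant through cumulants with fewer arguments. The one containing $YY'$ lies in $\mathcal E_{n-1}$ by induction. In each product term, the two factors occupy $n_1$ and $n_2$ sites with $n_1+n_2\ge n+1$. The product therefore lies in $\mathcal E_{n_1+n_2-2}\subseteq\mathcal E_{n-1}$.

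Now let $a_1,\dots,a_k$ be distinct, and multiply $y^l$ by the indicator of the side of $a_l$. By the result for averages,
$$
\sum_{b_1,\dots,b_k}\kappa\big(y^1_{b_1},\dots,y^k_{b_k}\big)=N^k\kappa\big(\langle y^1\rangle,\dots,\langle y^k\rangle\big)\in\mathcal E_{-1}.
$$
A pattern with $n<k$ distinct sites contributes an element of $\mathcal E_{-n}\mathcal E_{n-1}\subseteq\mathcal E_{-1}$. The tuples of distinct sites on the prescribed sides each contribute $K_N$, and their number is a polynomial in $N$ of degree $k$. Dividing by this polynomial gives $K_N\in\mathcal E_{k-1}$. This proves Theorem 1.2. ∎

## B Standard Facts About Cumulants

Joint cumulants are symmetric and multilinear. We use the following facts for variables with all moments finite.

**(B1)** As formal power series,
$$
\frac{\mathbb E[Ye^{sZ}]}{\mathbb E[e^{sZ}]}=\sum_{k\ge0}\frac{s^k}{k!}\,\kappa(Y,Z^{[k]}).
$$

**(B2)** The moment–cumulant formula and Hölder's inequality give
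$$
\|\kappa(Y_1,\dots,Y_k\mid\omega)\|_p\le C_k\prod_l\|Y_l\|_{kp},
$$
and the same bound holds without conditioning.

**(B3)** [Bri69] Summing over partitions $\pi$ of $[k]$,
$$
\kappa_k(Z)=\sum_\pi\kappa\big(\kappa_{|B|}(Z\mid\omega):B\in\pi\big).
$$

**(B4)** [LS59] For a list $W=(W_1,\dots,W_n)$ with sublists $W_I$,
$$
\kappa(Y,Y',W)=\kappa(YY',W)-\sum_{I\subseteq[n]}\kappa(Y,W_I)\,\kappa(Y',W_{I^c}).
$$
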